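# The Limits of the 2/3 Law in the Heston Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the effect of proportional transaction costs $\varepsilon$ on exponential utility indifference prices in the benchmark market of deep hedging. This is a driftless Heston model with imperfect correlation, in which the stock and a variance swap are traded, here in continuous time. Our formula covers every bounded European payoff that is Lipschitz in the log-price outside a compact set.

Suppose the swap expires with the option, and let $\nu$ be the Feller ratio. The price correction for a call has exact order $\varepsilon^{2/3}$, as experiments had suggested. For a digital option it has order $\varepsilon^{(1+\nu)/2}$ if $\nu<1/3$, order $\varepsilon^{2/3}\log(1/\varepsilon)$ if $\nu=1/3$, and order $\varepsilon^{2/3}$ otherwise. At the benchmark parameters the digital exponent is $0.51$, and the $2/3$ law fails for some payoff of each Hölder exponent below $0.985$. The lower bounds apply to all admissible strategies, including neural network strategies on any time grid.

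**Key words and phrases:** transaction costs, indifference pricing, Heston model, variance swap, Littlewood–Paley decomposition, deep hedging.

**MSC 2020 Classification:** 91G20, 60H30, 42B25

## 1 Introduction

A proportional transaction cost $\varepsilon$ is expected to raise the indifference price of an option by an amount of order $\varepsilon^{2/3}$. Buehler, Gonon, Teichmann and Wood [BGTW19, Section 5.3] used this law as a test of their deep hedging algorithm. They hedged a call in a Heston model with the stock and a variance swap of the same maturity. They observed an exponent close to $2/3$ and noted that no theory was available for this market.

We show how far their observation extends. The answer depends on the Feller ratio $\nu$, which governs how often the variance is close to zero. In their experiment $\nu=0.02$.

Our main result, Theorem 2.2, gives matching upper and lower bounds for the price correction in terms of the frequency components of the payoff. As in [BGTW19], both instruments are martingales, they are imperfectly correlated, and costs are proportional to their prices. The payoff is bounded and may be arbitrarily irregular on a compact range of log-prices. When the swap expires with the option, the theorem answers three questions:

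- Section 7.1: Does the $2/3$ law hold for standard options? For calls and puts it always does, and the exponent cannot be improved. For digitals it holds exactly when $\nu>1/3$.
- Section 7.2: Which payoffs obey it? For $\nu\ne2/3$, exactly those with $\max\{1/2,\,1-3\nu/4\}$ derivatives in $L^{4/3}$, in the Besov sense.
- Section 7.3: What replaces it? For $\nu<2/3$ and $\gamma<1-3\nu/4$, the worst exponent among $\gamma$-Hölder payoffs is $\min\{\frac{2\gamma}{1+\gamma},\frac{2\gamma+\nu}{2+\gamma}\}$.

A heuristic explains the digital exponent. At time $\tau$ before maturity, with probability about $\tau^{1+\nu}$, both the variance and the distance to the strike are of order $\tau$. The digital then carries a volatility risk of order one. The swap will move by only about $\tau^2$, so hedging this risk costs about $\varepsilon\tau^{-2}$. At $\tau=\sqrt\varepsilon$ the seller therefore loses an amount of order one whether she hedges or not, which contributes $\varepsilon^{(1+\nu)/2}$.

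This mechanism uses the matching maturities. We also prove that the order does not depend on $\nu$ when the swap expires strictly after the option.

### 1.1 Related literature

The $2/3$ law for option prices was derived formally by Whalley and Wilmott [WW97], and for general one-dimensional dynamics by Kallsen and Muhle-Karbe [KMK15]. Rogers [Rog04] explained the underlying balance between turnover and tracking error. Rigorous expansions for regular payoffs appear in [Bic14] and [BMS16]. Possamaï and Royer [PR14] treat several assets and less regular payoffs, assuming a bounded, uniformly non-degenerate volatility matrix. These works identify the leading coefficient, which we do not attempt.

Two papers are close to ours in method. Bouchard and Muhle-Karbe [BMK18] prove an $O(\varepsilon^{2/3})$ bound under exponential moment conditions on the frictionless strategy and its quadratic variation. We borrow their use of Itô's formula to bound turnover, which they trace to [JS04]. Cai, Rosenbaum and Tankov [CRT17] prove asymptotic lower bounds for tracking a non-degenerate Itô process and relate tracking to utility maximization. These results concern the scale $\varepsilon^{2/3}$ and do not give the order when the formal coefficient is infinite. We know of no earlier determination of that order for the present problem.

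Irregular payoffs change rates in other hedging problems. For discrete rebalancing without costs, see Gobet and Temam [GT01], and Geiss and Geiss [GG04], who connected the rates to Besov spaces. For superhedging a digital in an illiquid market, see [PST12]. A trichotomy in the Feller ratio occurs for the exercise boundary of the perpetual Heston put [KJO26].

Our analytic tools are classical. They include Littlewood–Paley theory with Peetre-type majorants [Tri83] and the comparison of $K$-functionals with moduli of continuity [BL76].

### 1.2 Outline

Section 2 describes the market and states the main theorem. Section 3 collects estimates for the Heston model, and Section 4 reduces pricing to tracking. Sections 5 and 6 prove the upper and lower bounds. Section 7 evaluates them on examples.

## 2 Setting: Heston market with proportional costs

Let $B,W$ be Brownian motions with correlation $\rho\in(-1,1)$, and let $(\mathcal F_t)$ be their augmented filtration. For positive constants $\alpha,b,\sigma,s_0,v_0$, let
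$$dS^1_t=\sqrt{V_t}\,S^1_t\,dB_t,\qquad dV_t=\alpha(b-V_t)\,dt+\sigma\sqrt{V_t}\,dW_t,\tag{2.1}$$
with $S^1_0=s_0$ and $V_0=v_0$. Put
$$\nu=2\alpha b/\sigma^2,\qquad X=\log S^1,\qquad I_t=\int_0^tV_s\,ds.$$

The option expires at $T$. The second instrument is the variance swap $S^2_t=\mathbb E[I_{T'}\mid\mathcal F_t]$ with maturity $T'\ge T$. The market of [BGTW19] has $T'=T$. With $\ell(\tau)=(1-e^{-\alpha(\tau+T'-T)})/\alpha$ we have
$$dS^2_t=\sigma\,\ell(T-t)\sqrt{V_t}\,dW_t,\qquad I_t\le S^2_t\le C(1+I_t+V_t).$$
Both $S^1$ and $S^2$ are positive martingales; for $S^1$ see [AP07].

### Trading strategies

A strategy is an adapted càdlàg process $\delta=(\delta^1,\delta^2)$ of finite variation with $\delta_{0-}=0$. Write $|\delta^i|_t$ for the total variation. The cost incurred up to time $t$ is
$$C_t(\delta)=\varepsilon\sum_{i=1}^2\int_{[0,t]}S^i\,d|\delta^i|,\qquad 0<\varepsilon\le1.$$
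As in the experiments of [BGTW19], there is no liquidation charge at maturity. A strategy is *admissible* if its gains $\delta\cdot S$ form a supermartingale.

Fix a risk aversion $\lambda>0$. For an integrable claim $Z$ put
$$p_\varepsilon(Z)=\inf_{\delta\text{ admissible}}\frac1\lambda\log\mathbb E\,e^{\lambda(Z-(\delta\cdot S)_T+C_T(\delta))},\qquad \Pi_\varepsilon(Z)=p_\varepsilon(Z)-\mathbb E Z.$$
Jensen's inequality gives $p_\varepsilon(0)=0$, so $p_\varepsilon(Z)$ is the indifference price. The quantity $\Pi_\varepsilon(Z)$ is its excess over the replication price. Buying and holding the stock shows that
$$|\Pi_\varepsilon(Z+S^1_T)-\Pi_\varepsilon(Z)|\le\varepsilon s_0.\tag{2.2}$$

**Remark 2.1.** A strategy that trades on a finite grid and has finite risk is admissible. Indeed, its terminal gain has an integrable negative part, and a discrete-time martingale transform with this property is a martingale [JS98]. Our lower bounds therefore hold for every deep hedge evaluated in the model (2.1), whatever its grid, features or architecture. Our upper bounds use trading at stopping times.

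### Payoffs

Let $\mathcal G(M)$ be the set of Borel functions $g:\mathbb R\to[-M,M]$ that are $M$-Lipschitz on each of $(-\infty,-M]$ and $[M,\infty)$. Put $J=[-M-1,M+1]$, and write $\Pi_\varepsilon(g)$ for $\Pi_\varepsilon(g(X_T))$.

Fix a smooth even function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\psi(\xi)=\chi(\xi)-\chi(2\xi)$. We write $\mathfrak m(D)$ for the Fourier multiplier with symbol $\mathfrak m$. Throughout, $N\ge1$ and $R$ denote powers of two. In the sense of distributions,
$$g=g_0+\sum_Ng_N,\qquad g_0=\chi(2D)g,\qquad g_N=\psi(D/N)g.$$

Positive constants $c,C$ may change from line to line. They depend only on the model parameters, on $T,T',\lambda,M,\chi$, and on the orders of any moments or derivatives involved. The symbol $\asymp$ denotes inequalities in both directions up to constants.

### Main result

Define
$$\Phi(\kappa,y)=\min\{y^2,\ \kappa^{2/3}y^{4/3}\},$$
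$$\Psi_N(y)=\Phi(\varepsilon N,y)+\mathbf 1_{\{T'=T\}}\sum_{1\le R\le N}R^{-\nu}\,\Phi\Big(\frac{\varepsilon N^3}{R},\frac{Ry}{N}\Big),$$
$$\Lambda_\varepsilon(g)=\sum_N\int_J\Psi_N(|g_N(x)|)\,dx.$$

**Theorem 2.2.** *In the market above, for all $g\in\mathcal G(M)$ and $0<\varepsilon\le1$,*
$$c\,\Lambda_\varepsilon(g)-C\varepsilon^{2/3}\le\Pi_\varepsilon(g)\le C\,\Lambda_\varepsilon(g)+C\varepsilon^{2/3}.\tag{2.3}$$
*If $g$ is not almost everywhere constant, then, with constants that may also depend on $g$,*
$$\Pi_\varepsilon(g)\asymp\Lambda_\varepsilon(g)+\varepsilon^{2/3}.\tag{2.4}$$

We first record some elementary properties of these functions. Directly from the definition,
$$\Phi(s\kappa,ty)\le\max\{t^2,s^{2/3}t^{4/3}\}\,\Phi(\kappa,y).\tag{2.5}$$

Next let $f$ be one of $\Phi(\kappa,\cdot)$, $\Psi_N$ and $y\mapsto\min\{y^2,\kappa y\}$. Then $f(y)/y$ is non-decreasing and $f(y)/y^2$ is non-increasing. Hence, for every probability measure $\pi$ on $[0,\infty)$,
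$$f(ty)\le\max\{t,t^2\}f(y),\quad f(y+y')\le4f(y)+4f(y'),\quad f\Big(\int y\,d\pi\Big)\le2\int f\,d\pi.\tag{2.6}$$
The last inequality is Jensen's inequality for the convex function $\int_0^yf(s)\,ds/s$, which lies between $f/2$ and $f$.

**Lemma 2.3.** *We have $\sum_N\Psi_N(1/N)\le C\varepsilon^{2/3}$. If $T'=T$ and $\nu<2/3$, then*
$$\Psi_N(y)\asymp\Phi(\varepsilon N,y)+N^{-\nu}\Phi(\varepsilon N^2,y).\tag{2.7}$$
*If $T'>T$ or $\nu>2/3$, then $\Psi_N(y)\asymp\Phi(\varepsilon N,y)$.*

*Proof.* We have $\Psi_N(y)\le2(\varepsilon N)^{2/3}y^{4/3}\sum_{1\le R\le N}R^{2/3-\nu}$. Set $y=1/N$ and sum first over $N\ge R$ to obtain the first claim.

By (2.5), the term $\Phi(\varepsilon N^3/R,Ry/N)$ is at most $(R/N)^{2/3}\Phi(\varepsilon N^2,y)$ and at most $R^{2/3}\Phi(\varepsilon N,y)$. Summing over $R$ gives both upper bounds. The term $R=N$ gives the lower bound in (2.7). ∎

## 3 Estimates for the Heston model

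Write $\mathbb E_v$ for expectation when $V_0=v$. We use the following standard facts; see [Hes93] and [DFS03] for the transforms.

First, conditionally on $W$, the variable $X_t-X_0$ is normal with
$$\text{mean }\ \tfrac\rho\sigma(V_t-V_0-\alpha bt+\alpha I_t)-\tfrac12I_t\quad\text{and variance }\ (1-\rho^2)I_t.\tag{3.1}$$

Second, with $\varsigma_t=\sigma^2(1-e^{-\alpha t})/(2\alpha)$,
$$\mathbb E_v\,e^{-zV_t}=(1+z\varsigma_t)^{-\nu}\exp\Big(-\frac{zve^{-\alpha t}}{1+z\varsigma_t}\Big).\tag{3.2}$$
Thus $V_t/\varsigma_t$ is a Gamma variable whose shape is $\nu$ plus a Poisson variable of mean $ve^{-\alpha t}/\varsigma_t$.

Third,
$$\mathbb E_v\,e^{-z^2I_t}=\exp\Big(-\alpha b\int_0^tf-vf(t)\Big),\qquad f'=z^2-\alpha f-\tfrac12\sigma^2f^2,\quad f(0)=0.\tag{3.3}$$
The function $f$ is increasing. For $z$ bounded away from zero we have $f'\ge z^2/2$ as long as $f\le cz$, so $f(t)\ge c\min\{z^2t,z\}$. In particular, $I_t$ has all negative moments when $t>0$.

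### 3.1 Moments and densities

The natural scale of the log-return over a period $\tau$ is
$$L(\tau,v)=\sqrt{\tau(v+\tau)}.$$

**Lemma 3.1.** *Let $0\le s\le\tau\le T$, $\tau>0$ and $L=L(\tau,v)$. Then*
$$\mathbb E_v(V_s+\tau)^q\le C(v+\tau)^q\quad(q\in\mathbb R),\qquad \mathbb E_v|X_s-X_0|^q\le C(L+L^2)^q\quad(q\ge1).$$

*Proof.* Positive moments of $V_s$ follow from the Gamma–Poisson representation. For $q>0$, formula (3.2) gives
$$\mathbb E_v(V_s+\tau)^{-q}\le C\int_0^\infty z^{q-1}e^{-z\tau}\big(e^{-czv}+e^{-cv/\tau}\big)\,dz\le C(v+\tau)^{-q}.$$
Finally $\mathbb E_vI_s^q\le CL^{2q}$, and the Burkholder–Davis–Gundy inequality gives the bound for $X$. ∎

Put $J'=[-M-2,M+2]$.

**Lemma 3.2.** *Let $a\in[T/2,T]$. For $r>0$ and Borel $f\ge0$,*
$$\mathbb E\big[(1+I_a)(1+V_a)^2\mathbf 1_{\{V_a\le r\}}f(X_a)\big]\le C\min\{1,r^\nu\}\Big(\int_Jf+\sup_{J^c}f\Big).\tag{3.4}$$
*There is $c_*>0$ such that, for $0<r\le1$ and Borel $f\ge0$ of two variables,*
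$$\mathbb E\big[\mathbf 1_{\{I_a\ge c_*,\ r\le V_a<2r\}}f(X_a,V_a)\big]\ge cr^\nu\inf_{r\le v<2r}\int_{J'}f(x,v)\,dx.\tag{3.5}$$

*Proof.* We first show that
$$\mathbb E\big[(I_a^{-1/2}+I_a)\mathbf 1_{\{V_a\le r\}}\big]\le Cr^\nu.\tag{3.6}$$
Bound the indicator by $e^{1-V_a/r}$. By (3.2), $\mathbb E[e^{-V_a/r}\mid\mathcal F_{T/4}]\le Cr^\nu$. Since $I_a\ge I_{T/4}$, this handles the first term. For $s\le a$, the variable $\mathbb E[e^{-V_a/r}\mid V_s]$ is a decreasing function of $V_s$. Hence
$$\mathbb E[V_se^{-V_a/r}]\le\mathbb E V_s\,\mathbb Ee^{-V_a/r}\le Cr^\nu,$$
and integration in $s$ handles the second term.

By (3.1), $\mathbb E[f(X_a)\mid W]\le C(1+I_a^{-1/2})(\int_Jf+\sup_{J^c}f)$. Also $(1+I_a)(1+I_a^{-1/2})\le C(I_a^{-1/2}+I_a)$. Thus (3.4) follows from (3.6) when $r\le1$, and from finiteness of moments when $r>1$.

Keeping only the Poisson value zero in (3.2) gives $\mathbb P[r\le V_a<2r]\ge cr^\nu$. By (3.6) and Markov's inequality, at least half of this lower bound remains when we also require $c_*\le I_a\le1/c_*$, provided $c_*$ is small. On the resulting event, the conditional density (3.1) is bounded below on $J'$. This proves (3.5). ∎

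### 3.2 Greeks

The characteristic function of the log-return is
$$\phi(\tau,v,\xi)=\mathbb E_v\,e^{i\xi(X_\tau-X_0)}=\exp\Big(\alpha b\int_0^\tau F(s,\xi)\,ds+vF(\tau,\xi)\Big).$$
Here $F$ is smooth on $[0,T]\times\mathbb R$. With $\tilde\alpha=\alpha-i\rho\sigma\xi$, it solves
$$\partial_\tau F=-\tfrac12(\xi^2+i\xi)-\tilde\alpha F+\tfrac12\sigma^2F^2,\qquad F(0,\xi)=0.\tag{3.7}$$

**Lemma 3.3.** *Let $N/4\le|\xi|\le4N$, $0<\tau\le T$ and $\beta=\min\{N^2\tau,N\}$. Then, for $k\ge0$,*
$$|\partial_\xi^kF|\le C\beta N^{-k},\qquad|\partial_\xi^k\partial_\tau F|\le CN^{2-k},\qquad\operatorname{Re}F\le-c\beta,$$
$$|\partial^k_\xi\phi|\le CN^{-k}e^{-cNL(\tau,v)}.$$

*Proof.* With $d=(\tilde\alpha^2+\sigma^2(\xi^2+i\xi))^{1/2}$, the solution of (3.7) is
$$F=-\frac{\xi^2+i\xi}{d}\cdot\frac{1-e^{-d\tau}}{1+e^{-d\tau}+(\tilde\alpha/d)(1-e^{-d\tau})}.$$
Consider complex $\xi$ in a sector $|\arg\xi|\le\vartheta$. As $|\xi|\to\infty$,
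$$d/\xi\to\sigma\sqrt{1-\rho^2},\qquad \tilde\alpha/d\to-i\rho/\sqrt{1-\rho^2}.$$
For large $|\xi|$, the number $e^{-d\tau}$ is therefore within $\tan2\vartheta$ of $e^{-\tau\operatorname{Re}d}\in[0,1]$. If $\vartheta$ is small, the last denominator then has real part at least $1/2$. So $F$ is holomorphic there, and $|F|\le C\min\{|\xi|^2\tau,|\xi|\}$.

Cauchy's estimates give the first bound for large positive $\xi$, and conjugation gives it for large negative $\xi$. For bounded $\xi$ it follows from smoothness and $F(0,\cdot)=0$. The second bound follows from (3.7).

By (3.1), $|\phi|\le\mathbb E_v\exp(-(1-\rho^2)\xi^2I_\tau/2)$. Compare with (3.3) and let $v\to\infty$ to get $\operatorname{Re}F\le-c\beta$. Consequently
$$|\partial_\xi^k\phi|\le CN^{-k}(1+\beta(v+\tau))^ke^{-c\beta(v+\tau)}.$$
The last claim follows because $\beta(v+\tau)\ge\min\{N^2L^2,NL\}\ge NL-1$. ∎

Thus $\phi$ and its derivatives in $(\tau,v)$ are Schwartz functions of $\xi$, locally uniformly in $\tau>0$ and $v\ge0$. The price function $u(\tau,\cdot,v)=\phi(\tau,v,D)g$ is therefore smooth. It satisfies $\partial_\tau u=\mathcal Lu$, where $\mathcal L$ is the generator of $(X,V)$.

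Put $w=u_v/\ell$. By Itô's formula, $H_t=\mathbb E[g(X_T)\mid\mathcal F_t]$ satisfies $H=H_0+\theta\cdot S$ with
$$\theta^1=u_x/S^1,\qquad\theta^2=w,$$
evaluated at $(T-t,X_t,V_t)$. The identity extends to $t=T$ because $H$ is continuous. The process $u_x$ is a local martingale on $[0,T)$, and
$$d\theta^2=-\mu\,dt+\sqrt V(w_x\,dB+\sigma w_v\,dW),\qquad\mu:=\partial_\tau w-\mathcal Lw=\big[\partial_\tau(F/\ell)\,\phi\big](D)g.$$

Define the probability density $k_N(x)=\frac32N(1+N|x|)^{-4}$ and the majorant $g_N^*=k_N*|g_N|$. Then
$$g_N^*\le C,\qquad g_N^*(x+y)\le(1+N|y|)^4g_N^*(x).\tag{3.8}$$
Four integrations by parts give the following kernel bound.

**(K)** If $\mathfrak m$ is supported in $[-4N,4N]$ and $|\mathfrak m^{(k)}|\le AN^{-k}$ for $k\le4$, then the kernel of $\mathfrak m(D)$ is bounded in modulus by $CA\,k_N$.

Set $n_1=1$. Set $n_2=2$ if $T'=T$, and $n_2=1$ otherwise, so that $\ell(\tau)\asymp\tau^{n_2-1}$.

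**Lemma 3.4.** *With $\Gamma_n=(1+v)^4+\sum_NN^ne^{-cNL(\tau,v)}g^*_N(x)$,*
$$|\partial_x^j\partial_v^lu|\le C\Gamma_{j+l},\qquad|\partial_x^j\partial_v^lw|\le C\Gamma_{n_2+j+l},\qquad|\mu|\le C\tau^{1-n_2}\Gamma_2.$$

*Proof.* Each symbol is $\phi$ times factors $i\xi$, $F$, $F/\ell$ or $\partial_\tau(F/\ell)$. By Lemma 3.3, at frequency $N$ these factors are bounded by constants times $N$, $N$, $N^{n_2}$ and $N^2\tau^{1-n_2}$ respectively. Each $\xi$-derivative gains a factor $N^{-1}$. Multiply by a cutoff equal to one on the spectrum of $g_N$, apply (K), and sum over $N$.

For $g_0$, use that $|\partial_\xi^kF|\le C\tau$, $|\partial_\xi^k\partial_\tau F|\le C$ and $|\partial_\xi^k\phi|\le C(1+v)^k$ on $|\xi|\le2$. ∎

## 4 Indifference pricing as a tracking problem

For any strategy, admissible or not, define
$$\mathcal K_\varepsilon(\delta)=\sum_{i=1}^2\mathbb E\Big[\int_0^T(\theta^i-\delta^i)^2\,d\langle S^i\rangle+\varepsilon\int_{[0,T]}S^i\,d|\delta^i|\Big],\qquad\mathcal K_\varepsilon=\inf_\delta\mathcal K_\varepsilon(\delta).$$
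Since $S^i$ is a positive martingale, every stopping time $\zeta\le T$ satisfies
$$\mathbb E\big[S^i_\zeta\,|\delta^i|_\zeta\big]=\mathbb E\int_{[0,\zeta]}S^i\,d|\delta^i|.\tag{4.1}$$
The same identity holds conditionally on subintervals. In particular, closing a position at most doubles the expected cost incurred so far.

**Proposition 4.1.** *Uniformly in $g\in\mathcal G(M)$ and $\varepsilon$, we have $\Pi_\varepsilon(g)\asymp\mathcal K_\varepsilon$.*

*Proof.* Let $Z=g(X_T)$ and $\mathcal E=(\theta-\delta)\cdot S=H-H_0-\delta\cdot S$. Since $|\rho|<1$,
$$\mathcal K_\varepsilon(\delta)\asymp\mathbb E\langle\mathcal E\rangle_T+\mathbb EC_T(\delta).$$
For a stopping time $\zeta$ with values in $[0,T]\cup\{\infty\}$, put $\delta'=\delta\mathbf 1_{[0,\zeta)}$. Its terminal error is $\mathcal E'_T=\mathcal E_{\zeta\wedge T}+Z-H_{\zeta\wedge T}$. Therefore
$$\mathbb E(\mathcal E_T')^2\le2\,\mathbb E\mathcal E_{\zeta\wedge T}^2+8M^2\,\mathbb P[\zeta\le T],\qquad\mathbb EC_T(\delta')\le2\,\mathbb EC_T(\delta).\tag{4.2}$$

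*Step 1: upper bound.* Suppose $\mathcal K_\varepsilon(\delta)<\infty$. Put $\bar C_t=C_t(\delta)+\varepsilon\sum_iS^i_t|\delta_t^i|$, and let $\zeta$ be the first time that $|\mathcal E|\ge1$ or $\bar C\ge1$.

The process $\bar C$ is dominated by the martingale with terminal value $C_T(\delta)+\varepsilon\sum_iS_T^i|\delta^i|_T$. Doob's inequality and (4.1) thus give $\mathbb P[\zeta\le T]\le C\mathcal K_\varepsilon(\delta)$.

The gains of $\delta'$ are bounded, so $\delta'$ is admissible. Also $C_T(\delta')\le1$. Hence $Y=\mathcal E'_T+C_T(\delta')$ satisfies $|Y|\le2M+2$, and (4.2) gives
$$\Pi_\varepsilon(g)\le\lambda^{-1}\log\mathbb Ee^{\lambda Y}\le\mathbb EY+C\,\mathbb EY^2\le C\mathcal K_\varepsilon(\delta).$$

*Step 2: lower bound.* The zero strategy gives $\Pi_\varepsilon(g)\le2M$. So consider an admissible $\delta$ with
$$r:=\lambda^{-1}\log\mathbb Ee^{\lambda(\mathcal E_T+C_T(\delta))}\le2M+1.$$
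The process $\mathcal E$ is a submartingale, so Jensen's inequality gives $\mathbb EC_T(\delta)\le r$.

Let $\zeta$ be the first time that $|\mathcal E|=1$. The stopped process is a bounded martingale, and hence
$$1+c\,\mathbb E\mathcal E_{\zeta\wedge T}^2\le\mathbb Ee^{\lambda\mathcal E_{\zeta\wedge T}}\le\mathbb Ee^{\lambda\mathcal E_T}\le e^{\lambda r}\le1+Cr.$$
It follows that $\mathbb P[\zeta\le T]\le\mathbb E\mathcal E^2_{\zeta\wedge T}\le Cr$. By (4.2), $\mathcal K_\varepsilon(\delta')\le Cr$. ∎

For the remaining proofs we divide $[0,T)$ into the blocks $[t_m,t_{m+1})$, where $t_m=T-2^{-m}T$ and $m\ge0$.

## 5 Upper bound: a hedging strategy

### 5.1 Hedging on one block

Fix an instrument $i$ and a block $[a,a')=[t_m,t_{m+1})$. Put
$$n=n_i,\quad\tau=T-a,\quad L=L(\tau,V_a),\quad\omega=\tau^{n-1}L,\quad\Sigma=1+I_a+V_a.$$
For an exponent $p\ge3$, to be chosen depending only on $\nu$, let
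$$G=(1+V_a)^5+\sum_NN^n(1+NL)^{-p}g_N^*(X_a).$$

**Lemma 5.1.** *There is a strategy in instrument $i$, vanishing outside $[a,a')$, such that*
$$\mathbb E\Big[\int_a^{a'}(\theta^i-\delta^i)^2d\langle S^i\rangle+\varepsilon\int_{[a,a']}S^i\,d|\delta^i|\ \Big|\ \mathcal F_a\Big]\le C\,\Sigma\,\Phi(\varepsilon/\omega,\ \omega G).$$

*Proof.* All expectations and norms in this proof are conditional on $\mathcal F_a$.

*Step 1: bounds on the Greeks.* For $t$ in the block, let $L_t=L(T-t,V_t)$. Then
$$e^{-cNL_t}\le C(1+NL)^{-p-9}(1+L/L_t)^{p+9}.$$
By Lemma 3.1, all moments of $L/L_t$ are bounded, and
$$\big\|(1+N|X_t-X_a|)^4\big\|_8\le C(1+NL)^8.$$
Now (3.8), Hölder's inequality and Minkowski's inequality give
$$\|\Gamma_n(t)\|_4+L\|\Gamma_{n+1}(t)\|_4\le CG.\tag{5.1}$$
We also have $\tau\|V_t\|_4\le CL^2$ and $\|S^2_t\|_4\le C\Sigma$. By Lemma 3.4, the zero strategy therefore has cost at most $C\omega^2G^2$.

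*Step 2: threshold strategies.* Let $h\in(0,G]$ be $\mathcal F_a$-measurable. Define the deviation by $U=S^1(\theta^1-\delta^1)$ for the stock and by $U=\theta^2-\delta^2$ for the swap. Trade to the target at time $a$ and whenever $|U|$ reaches $h$, and close the position at $a'$. There are finitely many trades, by continuity of $\theta$ and $S$ on $[a,a']$. The expected tracking error is at most $Ch^2\omega^2$.

For the stock, between trades,
$$dU=U\sqrt V\,dB+\sqrt V\big((u_{xx}-u_x)\,dB+\sigma u_{xv}\,dW\big).$$
Each rebalancing lowers $U^2$ by $h^2$ and costs $\varepsilon h$. Apply Itô's formula to $U^2$, localize, and use (5.1). The expected number of rebalancings is then at most $C(L^2+G^2/h^2)$. Opening costs at most $C\varepsilon G$. Moreover,
$$\varepsilon hL^2\le h^2L^2+\varepsilon^2L^2\le h^2L^2+C\varepsilon G.$$

For the swap, abbreviate $S=S^2$ and $\theta=\theta^2$, and let $\zeta_k$ be the rebalancing times. Itô's formula for $SU^2$, localization and (5.1) give
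$$h^2\,\mathbb E\sum_kS_{\zeta_k}\le\mathbb E\int_a^{a'}S\,d\langle\theta\rangle+2h\,\mathbb E\int_a^{a'}\big(S|\mu|\,dt+|d\langle S,\theta\rangle|\big)\le C\Sigma(G^2+hG).$$
Here we used $\tau|\mu|\le C(\Gamma_n+L\Gamma_{n+1})$ and $L\le C\Sigma$. The $k$th rebalancing costs $\varepsilon hS_{\zeta_k}$, and opening costs at most $C\varepsilon\Sigma G$.

Closing is covered by (4.1). Since $h\le G$, the total in both cases is at most
$$C\Sigma\,(h^2\omega^2+\varepsilon G^2/h).$$
If $\omega^2G\le\varepsilon$, use the zero strategy. Otherwise take $h=(\varepsilon G^2/\omega^2)^{1/3}\le G$. ∎

### 5.2 Summing over blocks

**Proposition 5.2.** $\mathcal K_\varepsilon\le C\Lambda_\varepsilon(g)+C\varepsilon^{2/3}$.

*Proof.* Add the strategies of Lemma 5.1. If the sum of their expected costs is finite, the result has finite variation almost surely, since prices are continuous and positive. It thus suffices to bound $\sum_m\mathbb E[\Sigma\,\Phi(\varepsilon/\omega,\omega G)]$ for each instrument.

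For $m=0$ we have $G\le C$, and the contribution is at most $C\varepsilon^{2/3}$. For $m\ge1$ we separate the two parts of $G$ by (2.6). The part $(1+V_a)^5$ contributes at most $C\varepsilon^{2/3}\sum_m2^{-m/3}$.

*Step 1: separating frequencies.* Put $y_N=NL$ and $z_N=(N\tau)^{n-1}$, so that $\omega N^n=z_Ny_N$. Since $\sum_Ny_N^{1/4}(1+y_N)^{-1}\le C$, the remaining part of $\omega G$ is at most
$$C\sup_N\,z_N\,y_N^{3/4}(1+y_N)^{1-p}g_N^*(X_a).$$
Apply (2.5) with $s=1/y_N$ and $t=y_N^{3/4}(1+y_N)^{1-p}$. If $p$ is large enough, the remaining contribution of the block is at most
$$C\sum_N\mathbb E\Big[\Sigma\,\min\{y_N^{1/3},y_N^{-2\nu-5}\}\ \Phi\big(\varepsilon N^n/z_N,\ z_Ng_N^*(X_a)\big)\Big].\tag{5.2}$$

*Step 2: averaging over the variance.* Let $R=N^22^{-m}$. Then $y_N^2=TR(V_a+\tau)$ and $y_N\ge N\tau=TR/N$. If $R<1$, the minimum in (5.2) is at most $CR^{1/6}(1+V_a)$. If $R\ge1$, it is at most
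$$C(1+R/N)^{-3}(1+RV_a)^{-\nu-1}\le C(1+R/N)^{-3}\sum_{j\ge0}2^{-j(\nu+1)}\mathbf 1_{\{V_a\le2^j/R\}}.$$
Write $f(x)=\Phi(\varepsilon N^n/z_N,z_Ng_N^*(x))$. By (3.4), the $N$th expectation in (5.2) is at most
$$Cq_{N,R}\Big(\int_Jf+\sup_{J^c}f\Big),\qquad q_{N,R}=\min\{R^{1/6},R^{-\nu}\}(1+R/N)^{-3}.$$

For fixed $N$, summing over $m$ means summing over $R$. We claim that
$$\sum_Rq_{N,R}\,\Phi(\varepsilon N^n/z_N,z_Ny)\le C\Psi_N(y).$$
For $n=1$ this follows from $\sum_Rq_{N,R}\le C$. For $n=2$ we have $z_N=TR/N$, and the terms $1\le R\le N$ are, up to constants, those in the definition of $\Psi_N$. By (2.5), the terms $R<1$ and $R>N$ are dominated by geometric series starting at $R=1$ and $R=N$. This proves the claim. Therefore
$$\mathcal K_\varepsilon\le C\varepsilon^{2/3}+C\sum_N\Big(\int_J\Psi_N(g_N^*)+\Psi_N\big(\sup_{J^c}g_N^*\big)\Big).$$

*Step 3: removing the majorants.* If $|x|\ge M+\frac12$, then $|g(x-y)-g(x)|\le C|y|$ for all $y$. The kernel of $\psi(D)$ is a Schwartz function with mean zero, so $|g_N(x)|\le C/N$ for such $x$. It follows that $g_N^*\le C/N$ on $J^c$, and that
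$$g_N^*\le k_N*(\mathbf 1_J|g_N|)+C/N$$
everywhere. Now (2.6) and Lemma 2.3 complete the proof. ∎

## 6 Lower bound for all strategies

Fix a strategy $\delta$. Let $\mathcal K_m^i$ be the expected tracking error plus trading cost in instrument $i$ on $[a,a')=[t_m,t_{m+1})$, conditional on $\mathcal F_a$. Then
$$\mathcal K_\varepsilon(\delta)\ge\sum_{i,m}\mathbb E\mathcal K^i_m.$$

**Lemma 6.1.** *Let $0<\Delta<a'-a$, $q_t=d\langle S^i\rangle_t/dt$ and $d_t=|\theta^i_{t+\Delta}-\theta^i_t|$. Then*
$$18\,\mathcal K_m^i\ge\int_a^{a'-\Delta}\mathbb E\Big[\min\Big\{(q_t\wedge q_{t+\Delta})\,d_t^2,\ \frac{\varepsilon S^i_{t+\Delta}\,d_t}\Delta\Big\}\ \Big|\ \mathcal F_a\Big]dt.$$

*Proof.* Drop the index $i$. One of $|\theta_t-\delta_t|$, $|\theta_{t+\Delta}-\delta_{t+\Delta}|$ and $|\delta_{t+\Delta}-\delta_t|$ is at least $d_t/3$. So the minimum is at most
$$9q_t(\theta_t-\delta_t)^2+9q_{t+\Delta}(\theta_{t+\Delta}-\delta_{t+\Delta})^2+\frac{3\varepsilon}\Delta S_{t+\Delta}|\delta_{t+\Delta}-\delta_t|.$$
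By (4.1), the conditional expectation of the last term is at most that of $\frac{3\varepsilon}\Delta\int_{(t,t+\Delta]}S\,d|\delta|$. Integrate in $t$. ∎

### 6.1 Recovering the payoff from increments of the hedge

The next lemma assigns each term of $\Psi_N$ to a time block and a range of variances. On an event of probability bounded below, an increment of the hedge is a Fourier multiplier applied to $g$ that can be inverted at frequency $N$. This rules out cancellation between different frequencies of the payoff.

**Lemma 6.2.** *Let $N\ge2$ and $1\le R\le N$. Put $r=1/R$, and define $m\ge1$ by $2^{-m}=R/N^2$. Take either*

- *$i=1$ and $(\kappa,z)=(\varepsilon N,1)$, or*
- *$i=2$, $T'=T$ and $(\kappa,z)=(\varepsilon N^3/R,\,R/N)$.*

*Then, with $\tilde g_N=(|g_N|-C/N)^+$,*
$$\mathbb E\big[\mathbf 1_{\{r\le V_{t_m}<2r\}}\mathcal K_m^i\big]\ge cR^{-\nu}\int_J\Phi(\kappa,z\tilde g_N(x))\,dx.$$

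*Proof.* Let $a=t_m$ and $\tau=T-a$. Then
$$N^2\tau r=T,\qquad N\tau\le T,\qquad\tau\le Tr,\qquad1/N\le r\le1.\tag{6.1}$$
Condition on $\mathcal F_a$, with $X_a=x$ and $V_a=v\in[r,2r)$, and measure time from $a$. Write $Y_s$ for the log-return and $V_s$ for the variance. The law $\mathbb P_v$ of $(Y,V)$ does not depend on $x$.

*Step 1: a good event.* We will choose small constants $c_0,c_1,\eta_0\le1/4$. For $s\le c_0\tau$, $0<\eta\le\eta_0$ and $\Delta=\eta^2\tau$, let $E_{s,\eta}$ be the event
$$|Y_s|\le\frac1N,\qquad\frac r2\le V_s\le3r,\qquad\frac\eta N\le Y_{s+\Delta}-Y_s\le\frac{2\eta}N,\qquad|V_{s+\Delta}-V_s|\le\frac{c_1\eta}N.$$
By (2.1) and (6.1),
$$\mathbb E_v|V_s-v|\le C(s+\sqrt{rs})\le Cr\sqrt{c_0},\qquad \mathbb E_v|Y_s|\le C\sqrt{c_0}/N.$$
Fix $c_0$ so that the first two conditions hold with probability at least $1/2$.

Condition on the path up to time $s$, and suppose these two conditions hold. Compare the vectors
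$$\frac N\eta\big(Y_{s+\Delta}-Y_s,\ V_{s+\Delta}-V_s\big)\quad\text{and}\quad\frac N\eta\sqrt{V_s}\,\big(B_{s+\Delta}-B_s,\ \sigma(W_{s+\Delta}-W_s)\big).$$
The drift part of their difference has $L^1$ norm at most $CN\Delta/\eta\le C\eta$. Since $(\sqrt{V_{s'}}-\sqrt{V_s})^2\le|V_{s'}-V_s|$, the martingale part has second moment at most $C(N/\eta)^2\Delta\,r\eta\le C\eta$.

The second vector is centered Gaussian. Its covariance is $TV_s/r\in[T/2,3T]$ times a fixed positive definite matrix. It therefore lies in $[\frac54,\frac74]\times[-\frac{c_1}2,\frac{c_1}2]$ with probability bounded below. Hence, for each $c_1$ and all sufficiently small $\eta_0$,
$$\mathbb P_v[E_{s,\eta}]\ge c(c_1)>0.\tag{6.2}$$

*Step 2: the multiplier.* Define
$$P^1(\tau',y,v',\xi)=\frac{i\xi}Ne^{(i\xi-1)y}\phi(\tau',v',\xi),\qquad P^2(\tau',y,v',\xi)=\frac{F(\tau',\xi)}{N^2\ell(\tau')}e^{i\xi y}\phi(\tau',v',\xi).$$
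With the arguments $(\tau-s,Y_s,V_s)$ we have $\theta^1=Ne^{-x}P^1(D)g(x)$ and $\theta^2=N^2P^2(D)g(x)$.

Let $P=P^i$, and consider the box
$$\tau/2\le\tau'\le\tau,\qquad|y|\le3/N,\qquad r/4\le v'\le4r.$$
On this box, the quantity $\beta$ of Lemma 3.3 satisfies $\beta\asymp N^2\tau$ and $\beta(v'+\tau')\le C$. So for $N/2\le|\xi|\le2N$ we have $|\phi|\ge c$ and $|F|\ge cN^2\tau$. Lemma 3.3 then gives
$$|P|\ge c,\qquad|\partial_\xi^k\partial_yP|+|\partial_\xi^k\partial_{v'}P|\le CN^{1-k},\qquad|\partial_\xi^k\partial_{\tau'}P|\le CN^{-k}/\tau.\tag{6.3}$$
For the last bound, use $\partial_{\tau'}\phi=(\alpha bF+v'\partial_{\tau'}F)\phi$ and $N+rN^2\le C/\tau$.

On $E_{s,\eta}$ define the random symbol
$$\mathfrak m(\xi)=P(\tau-s-\Delta,Y_{s+\Delta},V_{s+\Delta},\xi)-P(\tau-s,Y_s,V_s,\xi).$$
Both sets of arguments lie in the box. By (6.3), $|\mathfrak m^{(k)}|\le C\eta N^{-k}$ for $N/2\le|\xi|\le2N$.

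Changing $y$ alone rotates $P$ through an angle of absolute value between $\eta/2$ and $4\eta$. It therefore changes $P$ by at least $c\eta$. Changing the other two arguments alters $P$ by at most $C(c_1\eta+\eta^2)$. These constants do not depend on $c_1$. Choose first $c_1$ and then $\eta_0$ small enough that (6.2) holds and
$$|\mathfrak m(\xi)|\ge c\eta\qquad\text{for }N/2\le|\xi|\le2N.$$

Put $\Xi=\mathfrak m(D)g$. Applying (K) to $\eta\psi(\xi/N)/\mathfrak m(\xi)$ gives
$$\eta|g_N|\le C\,k_N*|\Xi|.$$

We next localize this bound. On the box $L(\tau',v')\ge c/N$, so $\Gamma_n\le CN^n$ for $n\ge1$. Also $1/\tau\le CN^2$. Use Lemma 3.4 together with $\partial_\tau u_x=\mathcal Lu_x$ and $\partial_\tau w=\mathcal Lw+\mu$. It follows that the first derivatives of $P(D)g$ in $(\tau',y,v')$ are bounded by $CN^2$, and hence $\|\Xi\|_\infty\le C\eta N^2$. The mass of $k_N$ outside $[-1,1]$ is at most $N^{-3}$. Thus, on $E_{s,\eta}$,
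$$k_N*(\mathbf 1_{J'}|\Xi|)(x)\ge c\eta\,\tilde g_N(x)\qquad\text{for all }x\in J.\tag{6.4}$$

*Step 3: the cost.* Define $h_\eta(y)=\min\{y^2,\kappa y/\eta^2\}$ and
$$f(x,v)=\sup_{\eta\in(0,\eta_0]\cap\mathbb Q}\ \frac1\tau\int_0^{c_0\tau}\mathbb E_v\big[\mathbf 1_{E_{s,\eta}}\,h_\eta(z|\Xi(x)|)\big]\,ds.$$
Suppose $x\in J'$ and $I_a\ge c_*$. On $E_{s,\eta}$, both prices are bounded below at the two times in Lemma 6.1. Moreover:

- For the stock, $q\ge cr$ at both times and $d\ge cN|\Xi(x)|$.
- For the swap, $q\ge c\tau^2r$ at both times and $d=N^2|\Xi(x)|$.

By (6.1), $rN^2=T/\tau$ and $\tau^2rN^4=T^3(R/N)^2/\tau$. In both cases Lemma 6.1 therefore gives $\mathcal K_m^i\ge cf(x,v)$.

Now convolve in $x$. By (2.6), (6.2) and (6.4), for $x\in J$ and every rational $\eta\in(0,\eta_0]$,
$$k_N*\big(\mathbf 1_{J'}f(\cdot,v)\big)(x)\ge c\,h_\eta\big(\eta z\tilde g_N(x)\big).$$
By continuity this holds for all $\eta\in(0,\eta_0]$. The left side does not depend on $\eta$, so we may optimize separately at each $x$. For $y>0$, the choice $\eta=\eta_0\min\{1,(\kappa/y)^{1/3}\}$ gives $h_\eta(\eta y)\ge\eta_0^2\Phi(\kappa,y)$. Integrating over $J$ yields
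$$\int_{J'}f(x,v)\,dx\ge c\int_J\Phi(\kappa,z\tilde g_N(x))\,dx,$$
uniformly in $v\in[r,2r)$. Apply (3.5) to $\mathbf 1_{J'}f$. ∎

### 6.2 Proof of Theorem 2.2

*Step 1: the uniform bounds.* Propositions 4.1 and 5.2 give the upper bound in (2.3).

For the lower bound, use Lemma 6.2 with $R=1$ for the stock. If $T'=T$, use it also with every $1\le R\le N$ for the swap. For fixed $m$, different values of $R$ give disjoint events, and $(m,R)$ determines $N$. The bounds can therefore be added:
$$\mathcal K_\varepsilon(\delta)\ge c\sum_{N\ge2}\int_J\Psi_N(\tilde g_N)\ge c\Lambda_\varepsilon(g)-C\varepsilon^{2/3}.$$
The last inequality uses (2.6), Lemma 2.3 and $\Psi_1(|g_1|)\le C\varepsilon^{2/3}$. Proposition 4.1 now gives (2.3).

*Step 2: non-constant payoffs.* For (2.4) it remains to show $\mathcal K_\varepsilon\ge c_g\varepsilon^{2/3}$. Since $\mathcal K_\varepsilon$ is non-decreasing in $\varepsilon$, it suffices to consider $\varepsilon\to0$.

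Apply Lemma 6.1 with $i=1$, $m=0$ and $\Delta=\varepsilon^{2/3}$:
$$\varepsilon^{-2/3}\mathcal K_\varepsilon\ge c\int_0^{T/4}\mathbb E\min\Big\{(q_t\wedge q_{t+\Delta})\frac{d_t^2}\Delta,\ S^1_{t+\Delta}\frac{d_t}{\sqrt\Delta}\Big\}\,dt.$$
Given $\mathcal F_t$, the variable $d_t/\sqrt\Delta$ converges in law to the modulus of a centered normal variable. Its variance is at least $(1-\rho^2)V_te^{-2X_t}(u_{xx}-u_x)^2$.

Suppose $u_{xx}-u_x$ vanished identically in $x$ for some $(\tau,v)$. Then $(\xi^2+i\xi)\phi\,\hat g=0$. Since $\phi$ has no zeros, $\hat g$ would be supported at the origin, and the bounded function $g$ would be constant almost everywhere.

Together with (3.1) and $V_t>0$ almost surely, this shows that the limiting variance is positive with positive probability for every $t\in(0,T/4]$. Fatou's lemma gives $\liminf_{\varepsilon\to0}\varepsilon^{-2/3}\mathcal K_\varepsilon>0$. ∎

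## 7 Price asymptotics

In this section $\varepsilon\downarrow0$, and constants may depend on the payoff unless stated otherwise.

### 7.1 Calls, digitals and call spreads

**Corollary 7.1.** *Fix a strike $K>0$.*

*(i) For the call and the put, $\Pi_\varepsilon\asymp\varepsilon^{2/3}$ for all $\nu>0$ and $T'\ge T$.*

*(ii) If $T'=T$, the digital $\mathbf 1_{\{S^1_T\ge K\}}$ satisfies*
$$\Pi_\varepsilon\asymp\begin{cases}\varepsilon^{(1+\nu)/2},&\nu<1/3,\\ \varepsilon^{2/3}\log(1/\varepsilon),&\nu=1/3,\\ \varepsilon^{2/3},&\nu>1/3.\end{cases}$$
*If $T'>T$, it satisfies $\Pi_\varepsilon\asymp\varepsilon^{2/3}$ for every $\nu$.*

*(iii) Let $T'=T$ and $\nu<1/3$. Consider the call spread with strikes $K$ and $Ke^d$, normalized to have maximal payoff one. Uniformly over all sufficiently small $d,\varepsilon>0$,*
$$\Pi_\varepsilon\asymp\varepsilon^{2/3}\max\{d,\sqrt\varepsilon\}^{\nu-1/3}.$$

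*Proof.* (i) The put payoff $(K-e^x)^+$ is bounded and Lipschitz, so $|g_N|\le C/N$. Apply Lemma 2.3 and (2.4). The call follows from put–call parity and (2.2).

(ii) Here $g_N(x)=\Theta(N(x-\log K))$ for a non-zero Schwartz function $\Theta$ with spectrum in $1/2\le|\xi|\le2$. In particular $\Theta$ is analytic and vanishes on no interval. By (2.6),
$$\Lambda_\varepsilon(g)\asymp\sum_NN^{-1}\Psi_N(1).$$
The first term of $\Psi_N$ contributes $O(\varepsilon^{2/3})$, which settles the case $T'>T$. If $T'=T$ and $\nu<2/3$, then by (2.7) it remains to evaluate
$$\sum_NN^{-1-\nu}\min\{1,(\varepsilon N^2)^{2/3}\}\asymp\varepsilon^{2/3}\sum_{N\le\varepsilon^{-1/2}}N^{1/3-\nu}+\varepsilon^{(1+\nu)/2}.$$
This gives the three cases. For $\nu\ge2/3$, use that $\Psi_N$ is non-increasing in $\nu$.

(iii) For $d\le1$ these payoffs lie in a common class $\mathcal G(M)$. The derivative $g'$ is a probability density on $[\log K,\log K+d]$ with total variation at most $C/d$, and $g_N=g'*\Theta(N\cdot)$. Since $\Theta$ has a Schwartz antiderivative, Young's inequality gives
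$$\|g_N\|_q\le CN^{-1/q}\min\{1,(Nd)^{-1}\},\qquad q\in\{4/3,2\}.$$
Hence
$$\Lambda_\varepsilon(g)\le C\sum_NN^{-1}\Psi_N\big(\min\{1,(Nd)^{-1}\}\big).$$
By (2.7), this is bounded both by $C\varepsilon^{2/3}d^{\nu-1/3}$ and by $C\varepsilon^{(1+\nu)/2}$. This proves the upper bound.

Conversely, $|g_N(x)-\Theta(N(x-\log K))|\le CNd$. Take $N$ within a factor two of $c'/\max\{d,\sqrt\varepsilon\}$, with $c'$ small and fixed. This single frequency gives $\Lambda_\varepsilon(g)\ge c\,\varepsilon^{2/3}N^{1/3-\nu}$. For small $d$ and $\varepsilon$ it dominates the error term in (2.3). ∎

By (iii), a narrow call spread has the digital's exponent throughout the range of small $\varepsilon\ge d^2$.

### 7.2 The payoffs that obey the 2/3 law

**Corollary 7.2.** *Let $g\in\mathcal G(M)$, $T'=T$ and $\nu\ne2/3$. Put $s=\max\{1/2,\,1-3\nu/4\}$. Then $\Pi_\varepsilon(g)=O(\varepsilon^{2/3})$ if and only if*
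$$\sum_NN^{4s/3}\int_J|g_N|^{4/3}\,dx<\infty.$$
*For $T'=T$ and $\nu=2/3$, the weight $N^{4s/3}$ is replaced by $N^{2/3}\log(2N)$. For $T'>T$, the criterion holds with $s=1/2$ for every $\nu$.*

The displayed sum is the Littlewood–Paley expression for local regularity in the Besov space $B^s_{4/3,4/3}$.

*Proof.* By monotone convergence, $\varepsilon^{-2/3}\Lambda_\varepsilon(g)$ increases to
$$\sum_NN^{2/3}\Big(1+\mathbf 1_{\{T'=T\}}\sum_{1\le R\le N}R^{2/3-\nu}\Big)\int_J|g_N|^{4/3}\,dx.$$
Evaluate the sum over $R$ and apply (2.3). ∎

### 7.3 Hölder continuous payoffs

**Corollary 7.3.** *Let $T'=T$, $\nu<2/3$ and $0<\gamma<1-3\nu/4$. Put*
$$\varkappa=\min\Big\{\frac{2\gamma}{1+\gamma},\ \frac{2\gamma+\nu}{2+\gamma}\Big\}<\frac23.$$
*Every $\gamma$-Hölder $g\in\mathcal G(M)$ satisfies $\Pi_\varepsilon(g)=O(\varepsilon^\varkappa)$. The $\gamma$-Hölder payoff*
$$g(x)=\chi(x)\sum_NN^{-\gamma}\cos(Nx)$$
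*satisfies $\Pi_\varepsilon(g)\asymp\varepsilon^\varkappa$.*

*Proof.* A $\gamma$-Hölder payoff has $|g_N|\le CN^{-\gamma}$. For the displayed Weierstrass function, $g_N(x)=N^{-\gamma}\cos(Nx)+O(N^{-2})$ on $|x|\le1/2$. This holds because $\chi=1$ on $[-1,1]$ and the kernel of $\psi(D)$ decays rapidly. By (2.7), both claims reduce to evaluating
$$\sum_N\Phi(\varepsilon N,N^{-\gamma})+\sum_NN^{-\nu}\Phi(\varepsilon N^2,N^{-\gamma}).$$

The terms of the second sum increase geometrically up to $N\asymp\varepsilon^{-1/(2+\gamma)}$ and decrease geometrically afterwards. That sum therefore has order $\varepsilon^{(2\gamma+\nu)/(2+\gamma)}$.

If $\gamma<1/2$, the first sum similarly peaks at $N\asymp\varepsilon^{-1/(1+\gamma)}$ and has order $\varepsilon^{2\gamma/(1+\gamma)}$. If $\gamma\ge1/2$, it is $O(\varepsilon^{2/3}\log(1/\varepsilon))$ and is dominated by the second. ∎

**Example 7.4.** The parameters of [BGTW19, Section 5.2] are $\alpha=1$, $b=0.04$, $\sigma=2$, $\rho=-0.7$ and $T'=T$, so $\nu=0.02$. With continuous trading, the call has exactly the exponent $2/3$ suggested by their experiment. The digital has exponent $0.51$. For each $\gamma<0.985$, some $\gamma$-Hölder payoff has an exponent strictly below $2/3$. By Remark 2.1, no choice of network or trading grid improves these orders.

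## References

[AP07] L. Andersen and V. Piterbarg, *Moment explosions in stochastic volatility models*, Finance and Stochastics **11** (2007).

[BGTW19] H. Buehler, L. Gonon, J. Teichmann and B. Wood, *Deep hedging*, Quantitative Finance **19** (2019). Section numbers refer to arXiv:1802.03042.

[Bic14] M. Bichuch, *Pricing a contingent claim liability with transaction costs using asymptotic analysis for optimal investment*, Finance and Stochastics **18** (2014).

[BL76] J. Bergh and J. Löfström, *Interpolation spaces: an introduction*, Springer, 1976.

[BMK18] B. Bouchard and J. Muhle-Karbe, *Simple bounds for utility maximization with small transaction costs*, arXiv:1802.06120.

[BMS16] B. Bouchard, L. Moreau and H. M. Soner, *Hedging under an expected loss constraint with small transaction costs*, SIAM Journal on Financial Mathematics **7** (2016).

[CRT17] J. Cai, M. Rosenbaum and P. Tankov, *Asymptotic lower bounds for optimal tracking: a linear programming approach*, Annals of Applied Probability **27** (2017).

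[DFS03] D. Duffie, D. Filipović and W. Schachermayer, *Affine processes and applications in finance*, Annals of Applied Probability **13** (2003).

[GG04] C. Geiss and S. Geiss, *On approximation of a class of stochastic integrals and interpolation*, Stochastics and Stochastics Reports **76** (2004).

[GT01] E. Gobet and E. Temam, *Discrete time hedging errors for options with irregular payoffs*, Finance and Stochastics **5** (2001).

[Hes93] S. Heston, *A closed-form solution for options with stochastic volatility with applications to bond and currency options*, Review of Financial Studies **6** (1993).

[JS98] J. Jacod and A. N. Shiryaev, *Local martingales and the fundamental asset pricing theorems in the discrete-time case*, Finance and Stochastics **2** (1998).

[JS04] K. Janeček and S. E. Shreve, *Asymptotic analysis for optimal investment and consumption with transaction costs*, Finance and Stochastics **8** (2004).

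[KJO26] T. Kim, J. Jeon and J. Oh, *Sharp asymptotics for a free boundary touching a degenerate boundary: the perpetual Heston put*, arXiv:2610.29253.

[KMK15] J. Kallsen and J. Muhle-Karbe, *Option pricing and hedging with small transaction costs*, Mathematical Finance **25** (2015).

[PR14] D. Possamaï and G. Royer, *General indifference pricing with small transaction costs*, arXiv:1401.3261.

[PST12] D. Possamaï, H. M. Soner and N. Touzi, *Large liquidity expansion of super-hedging costs*, arXiv:1208.3785.

[Rog04] L. C. G. Rogers, *Why is the effect of proportional transaction costs $O(\delta^{2/3})$?*, in Mathematics of Finance, American Mathematical Society, 2004.

[Tri83] H. Triebel, *Theory of function spaces*, Birkhäuser, 1983.

[WW97] A. E. Whalley and P. Wilmott, *An asymptotic analysis of an optimal hedging model for option pricing with transaction costs*, Mathematical Finance **7** (1997).
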